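# How many auxiliary functions does Matrosov's theorem need? Exact counts for polynomial and analytic families

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nested Matrosov theorem of Teel, Loría, Panteley and Popović deduces uniform attractivity from a finite ordered family of auxiliary functions. We show that the length of this family cannot be bounded if the functions are polynomial or analytic in the state, uniformly in time. For every $j$ there is a scalar equation $\dot x=a(t)x-x^3$, with $a$ smooth and bounded, for which $j$ quadratic functions suffice and $j-1$ analytic functions do not, even locally. The same holds for a cascade of $j$ scalar systems with the time-invariant family $x_1^2,\dots,x_j^2$. For polynomial families, every length $j\ge2$ is also required by some planar system with nonincreasing norm. In contrast, for an asymptotically stable periodic analytic system, any analytic family can locally be replaced by one analytic function.

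## 1 Introduction

Matrosov's theorem [3] proves uniform asymptotic stability of a time-varying system with two functions. The second compensates for the first on the set where the first fails to decrease. Teel, Loría, Panteley and Popović [1] (see also [2, 4]) allow any finite number of functions. The derivative of each needs to be nonpositive only where the bounds on the derivatives of all its predecessors vanish. The following example shows the method at work.

**Example 1.** Let $\kappa(s):=e^{-3/|s|}$ and $\kappa(0):=0$. For continuous signals $a_i(t)\in[0,1]$ and $b_l(t)\in[-1,1]$, consider the cascade
$$
\dot x_i=\Big(\sum_{l<i}b_l(t)x_l^2\Big)x_i-\big[(x_i-a_i(t))^2+\kappa(a_i(t))\big]x_i^3,\qquad i=1,\dots,n. \tag{1}
$$
The function $y\mapsto\min_{a\in[0,1]}[(y-a)^2+\kappa(a)]y^2$ is continuous, positive definite and proper, so it dominates $\chi(|y|)$ for some $\chi\in\mathcal K_\infty$. Hence $|x_i|$ decreases whenever $\chi(|x_i|)>\sum_{l<i}x_l^2$. Uniform global stability follows by induction on $i$.

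Now take $V_i=x_i^2$. On $\{x_1=\dots=x_{i-1}=0\}$ we have $\dot V_i\le0$, with equality only if $x_i=0$, whatever the values of the signals. The theorem of [1] therefore gives uniform global asymptotic stability.

Are all $n$ functions needed? The applications in [1] use up to $3n-2$ functions for a chain of $n$ blocks. The authors remark that the number appears to be related to the number of states and to the relative degree, although they see no exact relation.

The question has content only for a given class of functions. If the vector field is locally Lipschitz uniformly in time, Massera's converse theorem [5] supplies a single $C^\infty$ function. Under structural hypotheses, Mazenc and Nešić [6] construct a single function from a Matrosov-type family. The natural classes to examine are thus the polynomial and analytic functions, in which one usually searches by hand or by computer.

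Known obstructions in these classes mostly concern a single function. The system in [7] has no global polynomial Lyapunov function, although it has a local quadratic one. Some planar polynomial systems have no local analytic Lyapunov function [8–11]. There are lower bounds on the degree of a Lyapunov function [12–14] and on its number of quadratic pieces [13]. We know of no earlier example for which some analytic Matrosov family exists but two functions are not enough.

### 1.1 Contributions of this paper

We determine the exact number of functions for three sequences of polynomial time-varying systems. The lower bounds hold on arbitrarily small balls. The competing functions may be sign-indefinite and may depend on time in any way, subject to the uniformity in Definition 2.

- For the scalar equation $\dot x=a(t)x-x^3$, the least number of analytic functions takes every value $1,2,\dots,\infty$ (Theorem 1). No bound in terms of dimension and degree is possible.
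- For suitable signals, all $n$ functions in Example 1 are needed among analytic families (Theorem 3).
- Among polynomial families, any prescribed number may be needed for a planar system along which $|x|$ is nonincreasing (Theorem 4).

Theorem 2 shows that the first two results require aperiodic time dependence. For periodic analytic systems the least number is $1$ or $\infty$, whatever the relative degree.

Several ingredients are borrowed. Fact 1 is the weighted-sum argument of [1]. Limits of time translates come from the theory of limiting equations [15]. Limits of polynomial Lyapunov functions along nearly periodic solutions are used in [12]. Our nested signals resemble constructions of flows whose Birkhoff center has prescribed depth [16], and combining functions after nonlinear rescaling is the idea of [6]. The new step is a construction that uses up exactly one auxiliary function and can be iterated.

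Section 2 explains this step for the scalar equation. Section 3 states the main theorems and returns to Example 1. Section 4 treats systems with nonincreasing energy. Section 5 proves Theorems 1 and 2, and Section 6 concludes.

### 1.2 Mathematical preliminaries

We consider $\dot x=f(t,x)$ on $\mathbb R\times\mathbb R^n$, with $f$ and $\partial f/\partial x$ continuous and $f(t,0)=0$. We write $\mathcal B(\Delta)=\{|x|\le\Delta\}$ and $\dot V=\partial_tV+\partial_xV\,f$. A signal is *regular* if it is $C^\infty$ and it and each of its derivatives are bounded.

The origin is *uniformly globally stable* (UGS) if $|x(t)|\le\gamma(|x(t_0)|)$ for all solutions and all $t\ge t_0$, with one $\gamma\in\mathcal K_\infty$. It is *uniformly globally asymptotically stable* (UGAS) if, in addition, for all $r,\sigma>0$ there is $T$ such that $|x(t_0)|\le r$ implies $|x(t)|\le\sigma$ for $t\ge t_0+T$.

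**Definition 1.** Locally Lipschitz functions $V_1,\dots,V_j$ on $\mathbb R\times\mathcal B(\Delta)$ form a *Matrosov family of length $j$* if there are $\mu>0$ and continuous functions $\phi(t,x)$ and $Y_i(x,\psi)$ such that:

- (M1) $|V_i|\le\mu$, $|\phi|\le\mu$, and $\dot V_i\le Y_i(x,\phi(t,x))$ almost everywhere;
- (M2) on $\mathcal B(\Delta)\times\mathcal B(\mu)$, $Y_1=\dots=Y_{i-1}=0$ implies $Y_i\le0$, for each $i$;
- (M3) on the same set, $Y_1=\dots=Y_j=0$ implies $x=0$.

Theorem 1 of [1] states that a UGS origin is UGAS if, for some $j$, there is a family of length $j$ on every ball.

**Definition 2.** A bounded function $V(t,x)$ is *polynomial* if $V(t,\cdot)$ is a polynomial whose degree is bounded independently of $t$. It is *analytic* if $V(t,\cdot)$ extends to a bounded holomorphic function on a convex open neighborhood $\Omega\subset\mathbb C^n$ of $\mathcal B(\Delta)$, with $\Omega$ and the bound independent of $t$.

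Let $N_{\rm pol}$ and $N_{\rm an}$ be the least lengths of a polynomial and of an analytic family on some ball, with the value $\infty$ if there is none. A polynomial function has bounded coefficients, so $N_{\rm an}\le N_{\rm pol}$.

The following three facts are proved in the Appendix. We write $[V]$ for the increment of $V(t,x(t))$ along a piece of a solution.

**Fact 1.** *Consider a Matrosov family, and pieces of solutions of duration $T$ that stay in $\{|x|<\Delta\}$.*

*(a) For each $i$ and $\eta>0$ there are constants $K_l\ge0$ such that $[V_i]+\sum_{l<i}K_l[V_l]\le\eta T$ on all such pieces.*

*(b) For each $\delta>0$ there are $K_l\ge0$ and $\varepsilon>0$ such that $[V_j]+\sum_{l<j}K_l[V_l]\le-\varepsilon T$ on all such pieces that stay in $\{|x|>\delta\}$.*

We need a consequence of these inequalities that survives pointwise limits. Let $\mathbb T=\frac12\mathbb Z$. An *arc* is a solution on an interval $[s,s+\frac12]$, $s\in\mathbb T$, that stays in $\{|x|<\Delta\}$.

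**Definition 3.** Analytic functions $V_1,\dots,V_p$ on $\mathbb T\times\mathcal B(\Delta)$, $p\ge0$, form a *certificate* for a set $\mathcal A$ of arcs if:

- (C1) for each $i$ and $\eta>0$ there is $K$ such that $[V_i]\le\eta+K\sum_{l<i}|[V_l]|$ on $\mathcal A$;
- (C2) for each $\delta>0$ there is $\varepsilon>0$ such that $\sum_i|[V_i]|\ge\varepsilon$ on the arcs of $\mathcal A$ that stay in $\{|x|>\delta\}$.

By Fact 1, an analytic Matrosov family is a certificate for all arcs of its system. By (C1), $[V_1]\le0$ on $\mathcal A$. By (C2), $p\ge1$ if $\mathcal A$ contains a nonzero arc.

**Fact 2.** *Let $V_1,\dots,V_p$ certify $\mathcal A$. Let $\mathcal A'$ be a set of arcs, possibly of another system. Suppose that $\nu_k$ are integers such that each arc of $\mathcal A'$, delayed by $\nu_k$, belongs to $\mathcal A$ for all large $k$. Then, along a subsequence,*
$$
V_i(\nu_k+s,\cdot)\to V_i^*(s,\cdot)\quad\text{locally uniformly on }\Omega,\text{ for all } i \text{ and } s\in\mathbb T. \tag{2}
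$$
*If $[V_1^*]=0$ on $\mathcal A'$, then $V_2^*,\dots,V_p^*$ certify $\mathcal A'$. Limits of polynomial functions are polynomial.*

**Fact 3.** *Let $V$ be analytic, with $[V]\le0$ on all arcs of a system, and let $E\subset\mathbb R^n$ be a subspace. Suppose that for infinitely many $k$ we are given:*

- *$2^k$ consecutive intervals $I$ with integer endpoints, each with a marked integer $\nu_I$ such that $[\nu_I-k,\nu_I+k]\subset I$;*
- *a solution $\bar x_k$ on their union, with $|\bar x_k|\le1/k$.*

*Suppose that, whenever $|t_0-\nu_I|\le k$, $z\in E$ and $|z|\le k^{-2}$, the solution with $x(t_0)=\bar x_k(t_0)+z$ exists on $I$, stays in $\{|x|<\Delta\}$, and satisfies $|x-\bar x_k|\le2^{-k}$ at both ends of $I$.*

*Then one can select marked times $\nu_k$ such that every limit $V^*$ in (2) is constant on $\mathbb T\times(E\cap\mathcal B(\Delta))$.*

Throughout, $\beta\ge0$ is a fixed smooth $1$-periodic function, supported in $[\frac18,\frac38]+\mathbb Z$, with $\int_0^1\beta=1$.

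## 2 The scalar cubic equation: a case study

For a sequence $\alpha:\mathbb Z\to[0,1]$ that vanishes at negative integers, define
$$
\Sigma(\alpha):\qquad \dot x=a(t)x-x^3,\qquad a(t)=\alpha(\lfloor t\rfloor)\beta(t).
$$
The coefficient $a$ is regular. By scalar comparison, decreasing $\alpha$ preserves both UGS and UGAS.

We form the following finite words, where powers denote repetition:
$$
w_k=\big(\alpha(-k),\dots,\alpha(k-1)\big),\qquad B_k=w_k^{\,k^2+1}\,0^{\,4^k},\qquad S_k(\alpha)=B_k^{\,2^k}.
$$
We call $B_k$ a *block* and $S_k(\alpha)$ a *stage*.

During a block, solutions grow from exponentially small values to size $k^{-2}$ and then become exponentially small again. A bounded nonincreasing function can lose very little during at least one of the $2^k$ blocks. In that block it is nearly constant near the origin, and analyticity extends this to the whole ball. The last copy of $w_k$ reproduces a long piece of $\Sigma(\alpha)$, which the remaining functions must then handle alone.

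**Proposition 1.** *Let $\alpha(0)>0$. Suppose that $\tilde\alpha$ contains $S_k(\alpha)$ for infinitely many $k$ and that $\Sigma(\tilde\alpha)$ is UGS. If the arcs of $\Sigma(\tilde\alpha)$ have a certificate of length $p$, then those of $\Sigma(\alpha)$ have one of length $p-1$.*

### 2.1 Proof of Proposition 1

We apply Fact 3 to $V_1$, with $E=\mathbb R$ and $\bar x_k=0$. The intervals $I$ are the blocks of $S_k(\alpha)$, and $\nu_I$ is the midpoint of the last copy of $w_k$. Let $k\ge\max\{3,1/\alpha(0)\}$, $|t_0-\nu_I|\le k$ and $0<|x(t_0)|\le k^{-2}$. Write $\tilde a$ for the coefficient of $\Sigma(\tilde\alpha)$. The variable $r=x^{-2}$ satisfies $\dot r=2-2\tilde ar$.

For $t\le t_0$ in $I$, put $A(t)=\int_t^{t_0}\tilde a$. Then
$$
r(t)=e^{2A(t)}\Big(r(t_0)-2\int_t^{t_0}e^{-2A(\tau)}d\tau\Big).
$$
On this part of $I$, $\tilde a$ has period $2k$, and its integral over a period is at least $1/k$. Hence
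$$
\int_t^{t_0}e^{-2A}\le 2k\sum_{i\ge0}e^{-2i/k}\le 2k(1+k/2)\le3k^2 .
$$
It follows that $r(t)\ge e^{2A(t)}(k^4-6k^2)\ge k^2e^{2A(t)}$. So the solution exists back to the left end of $I$, with $|x(t)|\le e^{-A(t)}/k$. At that end $A\ge k$, which gives $|x|\le2^{-k}$.

For $t\ge t_0$, UGS keeps the solution in $\{|x|<\Delta\}$ when $k$ is large. The final $4^k$ zeros give $r\ge2\cdot4^k$ at the right end of $I$, so $|x|\le2^{-k}$ there too.

Fact 3 now gives marked times $\nu_k$ for which $V_1^*$ is constant. Since $\tilde a(\nu_k+t)=a(t)$ for $|t|\le k$, Fact 2 completes the proof. ∎

## 3 The number of auxiliary functions

Iterating Proposition 1 leads to the main result.

**Theorem 1.** *For every $j\in\{1,2,\dots\}\cup\{\infty\}$ there is a regular signal $a\ge0$ such that the origin of*
$$\dot x=a(t)x-x^3$$
*is UGAS and $N_{\rm an}=N_{\rm pol}=j$. For finite $j$, there are functions $V_i=c_i(t)x^2$, $i=1,\dots,j$, that form a Matrosov family on every ball.*

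For periodic systems, no intermediate value occurs.

**Theorem 2.** *Let $f$ be periodic in $t$. Assume that $f$ extends to a continuous function on $\mathbb R\times\Omega$, holomorphic in $x$, where $\Omega$ is a complex neighborhood of the origin. If the origin is asymptotically stable, then $N_{\rm an}\in\{1,\infty\}$.*

Both theorems are proved in Section 5.

### 3.1 Example: the cascade revisited

The weights $c_i(t)$ in Theorem 1 are tailored to the signal. The next result shows that a fixed, time-invariant family can also be impossible to shorten.

**Theorem 3.** *For every $n$ there are regular signals $a_i\in[0,1]$ and $b_l\in[-1,1]$ for which the cascade (1) has $N_{\rm an}=N_{\rm pol}=n$.*

*Proof.* Example 1 gives the upper bound, with $\phi=(a,b)$ and $Y_i$ the exact derivative of $x_i^2$. We construct by induction signals for which every certificate has length at least $n$. For $n=1$, take $a_1=0$.

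Suppose that signals for $n-1$ states are given, and assign them to $z=(x_2,\dots,x_n)$. Stage $k$ of the new system consists of $2^k$ consecutive blocks $I=[\nu_I-L,\nu_I+L]$, where $L=2k^3+k+2$. Set $a_1=1/k$ throughout the stage. In each block, with $\tau=t-\nu_I$:

- for $|\tau|\le k$, set $b_1=0$ and copy the given signals at time $\tau$;
- for $-L+1\le\tau\le-k-1$, set $b_1=1$;
- for $k+1\le\tau\le L-1$, set $b_1=-1$.

The copied signals are zero for $|\tau|\ge k+1$, and $b_1$ is zero near the ends of the block. The remaining unit intervals are filled in with a fixed smooth cutoff. Consecutive stages are separated by a unit interval on which $a_1$ changes smoothly, and all signals are constant before the first stage. The resulting signals are regular.

We check the hypotheses of Fact 3 for large $k$, with $E=\{x_1=0\}$. Let $\bar x_k=(y,0)$ be the solution with $y=1/k$ at the start of stage $k$. Then $0<y\le1/k$, and $h=1/k-y$ satisfies $\dot h\le h^2+e^{-3k}$. Therefore $h\le e^{-3k/2}$ for a time $\frac12e^{3k/2}$, which exceeds the length $2^{k+1}L$ of the stage. In particular, $\frac34k^{-2}\le y^2\le k^{-2}$ throughout the stage.

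Consider a solution $(y,z)$ with $0<|z(t_0)|\le k^{-2}$, where $|t_0-\nu_I|\le k$. For $|z|\le1$, equation (1) gives $|\dot z-b_1y^2z|\le6|z|^3$. Thus, as long as $|z|\le2k^{-2}$,
$$
\Big|\frac{d}{dt}\log|z|-b_1y^2\Big|\le24k^{-4}\le\tfrac14k^{-2}.
$$
Move from $t_0$ toward either end of $I$. During $2k^3$ units of time, $\log|z|$ decreases at a rate of at least $\frac12k^{-2}$. During the rest, which lasts at most $2k+2$ units, it changes by at most $(4k+4)k^{-2}<\log2$. So the bound $|z|\le2k^{-2}$ persists on $I$, and $|z|\le2k^{-2}e^{-k}\le2^{-k}$ at both ends.

Given a certificate of length $p$, Fact 3 makes $V_1^*$ constant on $E$. On $E$, and for $|t-\nu_k|\le k$, the system is a delayed copy of the given one. Fact 2, followed by restriction to $E$, yields a certificate of length $p-1$ for that system. Hence $p-1\ge n-1$. ∎

## 4 Systems with nonincreasing energy

### 4.1 Problem setting and its solution

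In the classical theorem, the first function is a positive definite energy. The preceding constructions use solutions that move away from the origin before returning. It is therefore natural to ask whether a nonincreasing quadratic energy limits the number of functions needed. For polynomial families it does not.

Let $J(x_1,x_2)=(-x_2,x_1)$ and $q(x)=x_1^2+4x_2^2$. Fix a smooth $1$-periodic function $\theta$ with
$$\theta(0)=1,\qquad\theta(\tfrac12)=\sqrt2,\qquad\theta=0\ \text{ on }[\tfrac18,\tfrac38].$$

Define sequences $A^m=(A^m_1,\dots,A^m_m):\mathbb Z\to[0,1]^m$ recursively, starting from the empty vector $A^0$. Set $A^m=0$ at negative integers. From index $0$ onward, list stages $k=1,2,\dots$, where stage $k$ consists of $2^k$ copies of the word
$$
\big((1/k,\,A^{m-1}(r))\big)_{-k\le r<k}. \tag{3}
$$
Consider the planar system
$$
\dot x=\dot\theta(t)|x|^2Jx-\beta(t)\prod_{l=1}^m\big(q(x)-A^m_l(\lfloor t\rfloor)^2\big)^2\,x. \tag{4}
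$$
Its coefficients are regular. The first term is a rotation and the second is a damping, so $|x|$ is nonincreasing.

**Theorem 4.** *Let $j\ge2$ and $m=j-1$, so that (4) has degree $4j-3$. The origin of (4) is UGAS and $N_{\rm pol}=j$. There are functions $V_i=c_i(t)|x|^2$, $i=1,\dots,j$, with $1\le c_i\le3$, that form a Matrosov family on every ball.*

### 4.2 Proof of Theorem 4

#### 4.2.1 Necessity of $j$ functions

Put $\Phi_t\xi=\exp\big(\theta(t)(\xi_1^2+\xi_2^2)J\big)\xi$. This map is entire in $\xi$ and preserves the norm of real vectors. Let $\mathcal L_m$ consist of the curves $t\mapsto\Phi_t\xi$ on $[s,s+\frac12]$, with $s\in\mathbb T$ and $|\xi|<\Delta$, such that
$$
s\notin\mathbb Z\qquad\text{or}\qquad q(\xi)=A^m_l(s)^2\ \text{ for some } l .
$$
Since $\Phi_t$ is the identity on the support of $\beta$, the damping vanishes along these curves. They are therefore arcs of (4).

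We show by induction that a polynomial certificate for $\mathcal L_m$ has length $p\ge m+1$. Every $\mathcal L_m$ contains nonzero arcs, so $p\ge1$. This settles $m=0$. Let $m\ge1$ and $|V_1|\le M$ on $\mathbb T\times\mathcal B(\Delta)$.

*Selecting a word.* Let $\xi_k(\varphi)=k^{-1}(\cos\varphi,\frac12\sin\varphi)$, so that $q(\xi_k)=k^{-2}$. For large $k$, the curve $\Phi_t\xi_k(\varphi)$ consists of arcs of $\mathcal L_m$ throughout stage $k$. Along it $V_1$ is nonincreasing on $\mathbb T$ and drops by at most $2M$. Hence, on some copy of the word (3), the drop averaged over $\varphi$ is at most $2M2^{-k}$.

Let $\nu_k$ be the midpoint of that copy, and pass to a subsequence as in (2). For fixed $s\in\mathbb T$, put
$$
F_k(\xi)=V_1(\nu_k+s+\tfrac12,\Phi_{s+1/2}\xi)-V_1(\nu_k+s,\Phi_s\xi).
$$
For large $k$, the mean of $|F_k(\xi_k(\varphi))|$ over $\varphi$ is at most $2M2^{-k}$. Because $V_1$ is polynomial, $F_k$ converges locally uniformly on all of $\mathbb C^2$ to the corresponding function $F$ built from $V_1^*$.

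*Passing to a complex line.* Use the coordinates $u=\xi_1+2\mathrm i\xi_2$ and $v=\xi_1-2\mathrm i\xi_2$, and write $F_k=\sum\gamma^k_{ab}u^av^b$. Cauchy's estimates give $|\gamma^k_{ab}|\le C$ for all $k,a,b$. At $\xi_k(\varphi)$ we have $u=e^{\mathrm i\varphi}/k$ and $v=e^{-\mathrm i\varphi}/k$. The Fourier coefficient of index $a\ge0$ is thus $\sum_b\gamma^k_{a+b,b}k^{-a-2b}$, and
$$
|\gamma^k_{a0}|\le2Mk^a2^{-k}+C\sum_{b\ge1}k^{-2b}\longrightarrow0 .
$$
So $F$ vanishes on the line $\{v=0\}=\{(2\zeta,-\mathrm i\zeta):\zeta\in\mathbb C\}$.

*The limit is radial.* Put $w=x_1+\mathrm ix_2$ and $\tilde w=x_1-\mathrm ix_2$, and write $V_1^*(s,x)=\sum p_{ab}(s)w^a\tilde w^b$. The map $\Phi_s$ multiplies $w$ by $e^{\mathrm i\theta(s)w\tilde w}$ and divides $\tilde w$ by the same factor. On the line, $w=3\zeta$ and $\tilde w=\zeta$, so
$$
V_1^*(s,\Phi_s\xi)=\sum_{r}e^{3\mathrm ir\theta(s)\zeta^2}\sum_{a-b=r}3^ap_{ab}(s)\zeta^{a+b}.
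$$
This finite sum is the same at $s$ and $s+\frac12$. At these two times $\theta$ takes the values $1$ and $\sqrt2$, so the only exponent common to both sums is zero.

The functions $e^{\lambda\zeta^2}$ with distinct $\lambda$ are linearly independent over the polynomials: separating even and odd parts reduces this to the usual statement for exponentials in the variable $\zeta^2$. Moreover, the pair $(a-b,a+b)$ determines $(a,b)$. Hence $p_{ab}(s)=0$ for $a\ne b$, and $p_{aa}(s)$ is independent of $s$.

Thus $V_1^*$ is a time-independent polynomial in $|x|^2$, and $[V_1^*]=0$ on $\mathcal L_{m-1}$. By (3), each arc of $\mathcal L_{m-1}$, delayed by $\nu_k$, lies in $\mathcal L_m$ for large $k$. Fact 2 gives a polynomial certificate of length $p-1$ for $\mathcal L_{m-1}$. Therefore $p-1\ge m$.

#### 4.2.2 Sufficiency of $j$ functions

With $\kappa$ as in Example 1, we construct sequences $C_1^m,\dots,C^m_m:\mathbb Z\to[1,2]$, equal to $2$ for $\nu\le0$, such that
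$$
C^m_l(\nu+1)-C^m_l(\nu)\le\sum_{i<l}A^m_i(\nu)-\kappa(A^m_l(\nu)). \tag{5}
$$
Take $C^m_1(\nu)=2-\sum_{r<\nu}\kappa(A^m_1(r))$. It stays in $[1,2]$ because $\sum_k2k\,2^ke^{-3k}<1$.

For $l\ge2$ we use induction on $m$. On a word (3) with midpoint $\nu$, put $C^m_l(\nu+r)=C^{m-1}_{l-1}(r)$ for $0\le r\le k$. There (5) is inherited. On the first half of the word, interpolate linearly from the preceding value to $2$. There the increments are at most $1/k=A^m_1$, while $A^m_l=0$, so (5) holds again.

Drop the superscript $m$. For $t\in[\nu,\nu+1]$ and $l\le m$, define
$$
c_l(t)=C_l(\nu)+\big(C_l(\nu+1)-C_l(\nu)\big)\int_\nu^t\beta,\qquad c_j(t)=2+\int_0^t(\beta-1).
$$
Let $\phi=(\beta,\hat A)$, where $\hat A$ is continuous, bounded, and equal to $A(\lfloor t\rfloor)$ on the support of $\beta$. Write $\psi=(\psi_0,\dots,\psi_m)$. By (5), the functions $V_l=c_l|x|^2$ satisfy (M1) with
$$
\begin{aligned}
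Y_1&=-|\psi_0|\Big(\kappa(\psi_1)+2\prod_{l=1}^m(q(x)-\psi_l^2)^2\Big)|x|^2,\\
Y_l&=|\psi_0|\Big(\sum_{1\le i<l}|\psi_i|-\kappa(\psi_l)\Big)|x|^2\qquad(2\le l\le m),\\
Y_j&=(|\psi_0|-1)|x|^2 .
\end{aligned}
$$

All of these vanish at $x=0$, so let $x\ne0$. If $\psi_0=0$, then $Y_1=\dots=Y_m=0$ and $Y_j<0$. If $\psi_0\ne0$, then $Y_1=\dots=Y_{l-1}=0$ forces $\psi_1=\dots=\psi_{l-1}=0$, so $Y_l\le0$ for $l\le m$. In this case $Y_1,\dots,Y_m$ cannot all vanish, since the product in $Y_1$ would then equal $q(x)^{2m}>0$.

This proves (M2) and (M3). The origin is UGS, and hence UGAS by [1]. ∎

## 5 Proofs of Theorems 1 and 2

### 5.1 Proof of Theorem 1

Let $\alpha_1$ equal $1$ at index $0$ and vanish elsewhere. Let $\alpha_{j+1}$ be the concatenation $S_1(\alpha_j)S_2(\alpha_j)\cdots$, starting at index $-1$ and preceded by zeros. Each $\alpha_j$ vanishes at negative integers and has $\alpha_j(0)=1$.

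For $\alpha_{j+1}$, the half-line $t\ge0$ is divided alternately into *segments* and *gaps*. The segments are the second halves of the words $w_k$, and each carries an initial piece of $\alpha_j$. On the gaps the coefficient is zero. The lengths of the gaps tend to infinity.

**Claim 1.** *Consider any sequence made of segments and gaps, with gap lengths tending to infinity. Suppose that, for one $\gamma\in\mathcal K_\infty$, solutions satisfy $|x(t)|\le\gamma(|x(t_0)|)$ whenever $t_0\le t$ lie in the same segment. Then the system is UGS.*

*Proof.* Outside the segments, $|x|$ is nonincreasing. After a whole gap of length $g$ we have $|x|\le(2g)^{-1/2}$. Given $\sigma>0$, choose $N\ge1$ such that $\gamma((2g)^{-1/2})\le\sigma$ for every gap after the $N$th segment.

Consider the last segment that starts by time $t$. If its index exceeds $N$ and the preceding gap lies in $[t_0,t]$, then $|x(t)|\le\sigma$. In every other case, $[t_0,t]$ meets at most $N$ segments. Hence
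$$|x(t)|\le\max\{\sigma,\gamma^{N}(|x(t_0)|)\},$$
where $\gamma^N$ is the $N$th iterate. This gives uniform stability and uniform boundedness, and therefore UGS. ∎

The system $\Sigma(\alpha_1)$ is UGS with $\gamma(r)=er$. By Claim 1 and induction, every $\Sigma(\alpha_j)$ is UGS.

**Claim 2.** *For $\Sigma(\alpha_j)$ there are Lipschitz functions $c_1,\dots,c_j:\mathbb R\to(0,1]$, equal to $1$ for $t\le0$ and with $c_j\ge e^{-2}$, and a continuous nondecreasing function $\rho$ with $\rho(0)=0$, such that*
$$
\dot c_i+2ac_i\le\rho(c_1+\dots+c_{i-1})\quad\text{almost everywhere}. \tag{6}
$$

*Proof.* For $j=1$, take $c_1=\exp(-2\int_0^ta)$ and $\rho=0$.

Given the functions for $\alpha_j$, let $\tilde a$ be the coefficient of $\Sigma(\alpha_{j+1})$ and put $\tilde c_1=\exp(-2\int_0^t\tilde a)$. On a segment starting at $\nu$, put $\tilde c_{i+1}(t)=c_i(t-\nu)$. On each gap, let $\tilde c_{i+1}$ return linearly to $1$. The bounds on the values are preserved, and on the segments (6) is inherited.

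Let the $r$th gap have length $g_r$, and let $s_r>0$ be the constant value of $\tilde c_1$ on it. Define
$$\rho_1(s)=\sup_r\,g_r^{-1}\min\{1,s/s_r\}.$$
This function is nondecreasing and vanishes at $0$. It is continuous because $g_r\to\infty$. On the $r$th gap, $\dot{\tilde c}_{i+1}\le1/g_r\le\rho_1(\tilde c_1)$. So (6) holds with $\rho+\rho_1$. ∎

*Finite $j$.* Take $V_i=c_ix^2$ and $\phi=(c_1,\dots,c_j)$. By (6), condition (M1) holds with
$$
Y_i=\rho\Big(\sum_{l<i}|\psi_l|\Big)x^2-2|\psi_i|x^4\quad(i<j),\qquad Y_j=\rho\Big(\sum_{l<j}|\psi_l|\Big)x^2-2e^{-2}x^4 .
$$
For $x\ne0$, the equalities $Y_1=\dots=Y_{i-1}=0$ force $\psi_1=\dots=\psi_{i-1}=0$. Then $Y_i\le0$, strictly if $i=j$. Thus $N_{\rm pol}\le j$, and $\Sigma(\alpha_j)$ is UGAS by [1].

Conversely, fix $0<\lambda\le1$. The system $\Sigma(\lambda\alpha_{j+1})$ is UGS, and its sequence contains every stage $S_k(\lambda\alpha_j)$. By Proposition 1 and induction, every certificate for $\Sigma(\lambda\alpha_j)$ has length at least $j$. With $\lambda=1$ we obtain $N_{\rm an}\ge j$.

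*The case $j=\infty$.* Let $(m_k)$ take each positive integer value infinitely often. Let $\alpha_\infty$ be the concatenation of the stages $S_k(\alpha_{m_k}/m_k)$.

The systems $\Sigma(\alpha_m/m)$ are UGAS with bounds independent of $m$. Indeed, fix $\sigma>0$. For all large $m$ we have $\frac{d}{dt}|x|\le-\frac12|x|^3$ on $\{|x|\ge\sigma\}$, and the finitely many other systems are UGAS by comparison. Claim 1 therefore shows that $\Sigma(\alpha_\infty)$ is UGS.

For any $T_0$, only finitely many gaps are shorter than $T_0$. So there is $T$ such that every interval of length $T$ contains a subinterval of length $T_0$ within one gap or one segment. Given $r,\sigma>0$, we can choose $T_0$ so that every solution starting in $\mathcal B(r)$ enters $\mathcal B(\sigma)$ during such a subinterval. Together with UGS, this gives UGAS.

Finally, by Proposition 1, a certificate of length $p$ for $\Sigma(\alpha_\infty)$ would give one of length $p-1$ for each $\Sigma(\alpha_m/m)$. This would imply $p-1\ge m$ for all $m$. Hence $N_{\rm an}=\infty$. ∎

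### 5.2 Proof of Theorem 2

We use two classical results. The ring of real analytic germs at a point is Noetherian. The Łojasiewicz inequality [17, Theorem 6.4] states that if $g,h$ are analytic near a compact semianalytic set $S$, and $g=0$ implies $h=0$ on $S$, then $|h|^L\le C|g|$ on $S$ for some $C$ and some integer $L\ge1$.

Normalize the period to $1$. Let $P$ be the period map, which is analytic near $0$, and write $dU=U\circ P-U$. We work near the origin, shrinking the neighborhood finitely many times. By asymptotic stability, forward orbits remain in the earlier neighborhoods and tend to $0$.

Suppose that $V_1,\dots,V_j$ is an analytic family. By Montel's theorem, the averages
$$\frac1N\sum_{\nu=0}^{N-1}\big(V_i(\nu,\cdot)-V_i(\nu,0)\big)$$
converge along a common subsequence to analytic functions $U_i$ with $U_i(0)=0$. Average the inequalities of Fact 1 over the intervals $[\nu,\nu+1]$. Part (b) shows that, at each small $x\ne0$, the numbers $dU_1,\dots,dU_j$ are not all zero. Part (a) shows that the first nonzero one is negative.

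We construct analytic germs $G_0=0,G_1,\dots,G_j$, vanishing at $0$, such that
$$
G_i\ge0,\qquad dG_i\le0,\qquad Z_i:=\{G_i=0\}=\{dG_i=0\}\subset\{dU_1=\dots=dU_i=0\}. \tag{7}
$$
Let $G=G_{i-1}$ and $Z=Z_{i-1}$ be given. Then $P(Z)\subset Z$. On $Z$ we have $dU_i\le0$, and therefore $U_i\ge0$.

By the Noetherian property, for some $N\ge1$ the germ $(dU_i)\circ P^N$ belongs to the ideal generated by $(dU_i)\circ P^r$, $0\le r<N$. So if $dU_i$ vanishes at the first $N$ points of an orbit, it vanishes along the whole orbit, and then so does $U_i$. Put
$$H=\Big(\sum_{r=0}^{N-1}U_i\circ P^r\Big)^2 .$$
On $Z$ we then have $dH\le0$, with equality only where $H=0$. Moreover, $dU_i=0$ on $Z\cap\{H=0\}$.

Let $S$ be the part of a small closed ball where $dH\ge0$. At a point of $S$ with $dG=0$ we have $x\in Z$, hence $dH=0$ and $H=H\circ P=0$. Apply the Łojasiewicz inequality, increase the exponent by one, and shrink the ball. This gives
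$$(H\circ P)^L\le\tfrac12|dG|\quad\text{on }S.$$
Set $G_i=G+H^L$. Outside $S$ we have $dG_i<0$. On $S$ we have $dG_i\le\frac12dG\le0$, and $dG_i=0$ forces $G=H=0$. Conversely, $G_i=0$ forces $dG_i\ge0$ and so $dG_i=0$. This proves (7).

Since $Z_j=\{0\}$, the function $dG_j$ is negative definite. For $t\in[\nu,\nu+1]$, let $\xi(t,x)$ be the state at time $\nu$ of the solution through $(t,x)$, and define
$$V(t,x)=G_j(\xi)+(t-\nu)\,dG_j(\xi).$$
On a small ball, $V$ is periodic, locally Lipschitz and analytic, with $\dot V=dG_j(\xi)$ almost everywhere. It is a Matrosov family of length one, with $Y_1(x)=\max_{t\in[0,1]}dG_j(\xi(t,x))$, where $\xi$ is computed with $\nu=0$. ∎

## 6 Conclusions

Within the polynomial and analytic classes, each additional function strictly enlarges the set of systems to which the theorem of [1] applies. This already happens for scalar cubic equations. For periodic analytic systems, additional analytic functions can simplify a local proof but are never necessary.

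Two limitations remain. Theorem 4 excludes only shorter polynomial families, and the degree of its vector field grows with $j$. We do not know whether long analytic families can be necessary when a quadratic energy is nonincreasing. Also, our signals are built for the purpose, and we do not claim that the families used for the particular control problems in [1] have minimal length.

## Appendix: proofs of Facts 1–3

**Proof of Fact 1.** Let $G,H$ be continuous on a compact set $Q$, with $G\le0$ on $Q$ and $H<c$ on $Q\cap\{G=0\}$. The compact sets $\{KG+H\ge c\}$ decrease with $K$ and have empty intersection. So $KG+H<c$ on $Q$ for large $K$.

Let $Q_l$ be the subset of $\mathcal B(\Delta)\times\mathcal B(\mu)$ where $Y_1=\dots=Y_l=0$. By (M2), $Y_i<\eta$ on $Q_{i-1}$. Apply the observation successively on $Q_{i-2},\dots,Q_0$, with $G=Y_{i-1},\dots,Y_1$. This gives
$$Y_i+\sum_{l<i}K_lY_l<\eta\quad\text{on }Q_0.$$
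Now restrict to $|x|\ge\delta$. By (M2) and (M3), $Y_j<0$ on $Q_{j-1}$. The same argument and compactness give $Y_j+\sum_{l<j}K_lY_l\le-\varepsilon$ for some $\varepsilon>0$.

It remains to integrate these bounds. The map $(t,x_0)\mapsto(t,x(t))$ is a local $C^1$ diffeomorphism. By Fubini's theorem, (M1) can be integrated along almost every solution near a given one. The integrated inequalities extend to that solution by continuity. ∎

**Proof of Fact 2.** Montel's theorem and a diagonal argument over $\mathbb T$ give (2). The bound on $\Omega$ and any bound on the degree are preserved. The constants in (C1) and (C2) do not depend on the arc, so both conditions pass to the limit on $\mathcal A'$. If $[V_1^*]=0$ there, its terms can be deleted from both conditions. ∎

**Proof of Fact 3.** Let $|V|\le M$. By Cauchy's estimates, the functions $V(s,\cdot)$ have a common Lipschitz constant $L$ on $\mathcal B(\Delta)$. For large $k$, $V(t,\bar x_k(t))$ is nonincreasing for $t\in\mathbb T$. So it drops by at most $2M2^{-k}$ on one of the intervals, say $I=[t_-,t_+]$. Let $\nu_k=\nu_I$.

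Fix $s\in\mathbb T$ and put $g_k(z)=V(\nu_k+s,\bar x_k(\nu_k+s)+z)$. For $k\ge|s|$, $z\in E$ and $|z|\le k^{-2}$, monotonicity along the solution in the hypothesis gives
$$
V(t_+,\bar x_k(t_+))-L2^{-k}\le g_k(z)\le V(t_-,\bar x_k(t_-))+L2^{-k}.
$$
These bounds do not depend on $s$ or $z$, and they differ by at most $C2^{-k}$, where $C=2M+2L$. Taking $z=0$ shows that $V^*(s,0)$ is independent of $s$.

Let $e\in E$ be a unit vector and $r\ge1$. Take the $r$th finite difference of $\lambda\mapsto g_k(\lambda e)$ with step $k^{-2}/r$. The mean value theorem gives $\lambda_k\in[0,k^{-2}]$ such that
$$|\partial_e^rg_k(\lambda_ke)|\le C(2rk^2)^r2^{-k}\longrightarrow0 .$$
Derivatives also converge locally uniformly in (2), and $\bar x_k(\nu_k+s)+\lambda_ke\to0$. Hence $\partial_e^rV^*(s,0)=0$ for every $r\ge1$. By analyticity, $V^*(s,\cdot)$ is constant on each diameter of $E\cap\mathcal B(\Delta)$, and so on that whole set. ∎
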